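# Laplace invariants and finite-time stability of heterogeneous strings with dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the output finite-time stability of an infinite-dimensional Lur'e system, namely a string with fixed ends and dry friction at every point:
$$u_{tt}-u_{xx}+Q(x)u+\gamma(x)u_t+F(x)\,\mathrm{Sign}(u_t)\ni f(x).$$
We assume that $Q$ is continuous, $-\partial_x^2+Q$ is positive definite, $F$ is positive and Lipschitz, and $f$ is bounded. When $\gamma\ge0$ is $C^1$ and monotone (for instance constant or zero), we prove that all solutions with bounded initial slope and velocity stop in finite time if and only if $Q-\gamma^2/4+|\gamma'|/2\ge0$ everywhere. For nonmonotone $\gamma$, and for nonlinear monotone viscous laws, we give a sufficient condition and a necessary condition. As an application, a circular shaft of homogeneous material, twisted under dry friction alone, has this stopping property exactly when its cross-sectional area is convex along its axis.

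## 1. Introduction

A feedback nonlinearity that jumps at the origin can drive the output of a linear system to zero in finite time. Mariano, Postoyan and Zaccarian [1] proved this for finite-dimensional Lur'e systems whose origin is globally asymptotically stable and whose matrix $CB$ is Lyapunov diagonally stable. They applied the result to the rotor with friction of [2]. In a long shaft, such as a drill string [3], friction acts along the whole length. One then has $CB=I$, but there are infinitely many nonlinearities and a continuum of equilibria. We ask which of these distributed systems come to rest in finite time.

The question has a long history for the uniform string $u_{tt}-u_{xx}+\mathrm{Sign}(u_t)\ni0$. Finite-time stopping was conjectured by Brezis, as reported in [4], and the problem was raised in Haraux's 1978 thesis (see [6, 7]). Cabannes [5] proved it for special initial data. Baji, Cabot and Díaz [4] gave conditional stopping results and dichotomies between finite-time and exponential convergence; see [8] for finite-dimensional oscillators. Haraux [6] recently showed that the uniform string cannot stop unless its initial slope and velocity are bounded, and left the converse open. To our knowledge, no criterion is available for variable coefficients.

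We show that, for strings with fixed ends and coefficients satisfying Assumption 1 below, the relevant quantities are the two Laplace invariants of the linear part,
$$k_\pm=Q-\gamma^2/4\pm\gamma'/2 .$$
With linear viscous damping, if one invariant is nonnegative everywhere, then every solution with bounded initial slope and velocity stops. If both are negative at some point, then some such solution never stops. When $\gamma$ is monotone, these two statements form a necessary and sufficient condition, which does not involve the friction level. In the absence of viscosity and of an elastic foundation, it says that the square root of the impedance is a convex function of travel time. The uniform string is the borderline case $k_\pm=0$. It stops, which answers the question in [6], but arbitrarily small smooth changes of its profile destroy this property.

Several tools come from earlier work. Sign conditions on Laplace invariants are classical in maximum principles for linear hyperbolic equations [9, Ch. 4]. Sup-norm estimates for damped one-dimensional waves appear in [10]. We also use the $L^1$ comparison technique for relaxation systems [11] and the local energy method [12]. The new ingredients are a barrier that freezes the reaction at one end, two estimates along characteristics that then eliminate all motion, and a cascade of thin pulses that prevents stopping.

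Section 2 fixes the notation and Section 3 describes the systems. Section 4 proves uniform convergence to an equilibrium. The finite-time results are stated and proved in Section 5 and applied in Section 6. Section 7 concludes.

## 2. Notation

We set $\mathrm{Sign}(s)=\{s/|s|\}$ for $s\ne0$, $\mathrm{Sign}(0)=[-1,1]$ and $s^+=\max(s,0)$. The indicator of a set $E$ is $1_E$, its measure is $|E|$, and $\|\cdot\|_p$ is the $L^p$ norm in $x$. The letter $C$ denotes constants that may change from line to line.

We write $D_\pm=\partial_t\pm\partial_x$ and $\Box=D_+D_-$. The lines $t-x=\text{const}$ are the *right-moving* characteristics, and the lines $t+x=\text{const}$ are the *left-moving* ones. If $z$ and $D_\pm z$ are locally integrable, then $z$ is absolutely continuous along almost every characteristic of the corresponding family. Traces and statements along characteristics are understood in this sense, and other pointwise relations hold almost everywhere.

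## 3. Problem statement

Consider, for $t\geq0$ and $x\in(0,L)$,
$$u_{tt}-u_{xx}+Q(x)u+F(x)\sigma+\chi(x,u_t)=f(x),\qquad \sigma\in\mathrm{Sign}(u_t),\qquad u(t,0)=u(t,L)=0. \tag{1}$$
This is a Lur'e system with state $(u,u_t)$, output $v:=u_t$ and decentralized nonlinearity $F\,\mathrm{Sign}+\chi$. Section 6 reduces strings with variable density and stiffness to this form. Unequal friction thresholds in the two directions can be absorbed into $f$.

**Assumption 1.** The following holds.

1. $Q$ is continuous on $[0,L]$, the form $\int_0^L(u_x^2+Qu^2)$ is coercive on $H_0^1$, and $f\in L^\infty$.
2. $F$ is Lipschitz, and $0<\underline F:=\min F\le\overline F:=\max F$.
3. $\chi\in C^2([0,L]\times\mathbb R)$, $\chi(x,0)=0$, and $\chi_v$ is nonnegative and bounded. □

Let $\mathcal H=H_0^1\times L^2$, with $\|(u,v)\|_{\mathcal H}^2=\int(u_x^2+Qu^2+v^2)$. A *solution* is a function with $(u,u_t)\in C([0,\infty);\mathcal H)$ that satisfies (1) in distributions for some measurable $\sigma$. A state is *Lipschitz* if $u_x$ and $v$ are bounded. It is *regular* if $u\in W^{2,\infty}\cap H_0^1$ and $v\in W^{1,\infty}\cap H_0^1$.

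We use the following standard consequences of maximal monotonicity [13, Ch. 3], [4]. Each initial state in $\mathcal H$ generates a unique solution. For data in $(H^2\cap H_0^1)\times H_0^1$, the orbit is Lipschitz in $\mathcal H$ and bounded in $H^2\times H^1$, uniformly for bounded sets of such data. If $u$ solves (1) and $\tilde u$ solves it with $f+e(t,x)$ in place of $f$, then $z=u-\tilde u$ satisfies
$$\|(z,z_t)(t)\|_{\mathcal H}\le\|(z,z_t)(0)\|_{\mathcal H}+\int_0^t\|e\|_2 . \tag{2}$$
The equilibria are the states $(U,0)$ with $|U''-QU+f|\le F$. By (2), each of them is Lyapunov stable.

We will *unfold* (1) to $x\in\mathbb R$. To do so, extend $u,\sigma,f$ oddly, $Q,F$ evenly, and $\chi$ by $\chi(-x,v)=-\chi(x,-v)$, all with period $2L$. The equation then holds on the whole line. The value of $u_x+v$ at $-x$ is that of $u_x-v$ at $x$, so these two functions have equal traces at $x=0$ and at $x=L$.

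**Remark 1.** Let $z$ be a finite-energy Dirichlet solution of $\Box z=cz_t+e$, with $c,e$ bounded on bounded time intervals. If $D_\pm z$ are bounded at one time, they are bounded on every bounded time interval. Indeed, Picard iteration along characteristics converges in both $L^2$ and $L^\infty$, in either time direction. Hence a solution of (1) is Lipschitz at all times or at none. Since equilibria are Lipschitz, only Lipschitz initial states can lead to stopping. This is the observation made in [6] for the uniform string. □

## 4. Asymptotic stability

The finite-time analysis needs the output to converge uniformly, and not only in energy.

**Proposition 1.** *Under Assumption 1, for every solution with Lipschitz initial state there is an equilibrium $U$ such that $\|u_x(t)-U'\|_\infty+\|v(t)\|_\infty\to0$.*

**Proof.** Subtracting the Dirichlet solution of $-z''+Qz=f$, we may assume $f=0$.

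For data in $(H^2\cap H_0^1)\times H_0^1$, the energy identity gives $\int_0^\infty\|v\|_1\,dt<\infty$. So $u(t)$ converges in $L^1$, and $\|v(t)\|_1\to0$ by uniform continuity. The orbit is precompact, hence it converges in $\mathcal H$. By density and (2), every orbit converges in $\mathcal H$, and its limit is an equilibrium $(U,0)$.

Set $w=u-U$ and $g=U''-QU$, and unfold. Then $g$ is odd and $|g|\le F$. The functions $\alpha=w_x+v$ and $\beta=w_x-v$ satisfy
$$D_-\alpha=-D_+\beta=g-F\sigma-\chi-Qw,$$
so that $D_-(\alpha^2)+D_+(\beta^2)\le-4Qwv$. Integrate this inequality over a characteristic triangle of height $2L$. It follows that the integral of $\beta^2$ along a left-moving segment of duration $2L$ tends to zero, uniformly, as the starting time of the segment tends to infinity.

Fix $\eta>0$ and consider a point where $\alpha>\eta$. If $\beta\le\eta$, then $v>0$, $\sigma=1$ and $\chi\ge0$. If $\beta>\eta$, then $-\chi\le C\beta$. In both cases
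$$D_-\alpha\le g-F+e,\qquad e:=|Qw|+C_\eta\beta^2 .$$
The function $g-F$ is nonpositive, and its integral over a period is $-2\int_0^LF$. After some time $t_\eta$, the integral of $e$ along each left-moving segment of duration $2L$ is at most $\min(\eta,\int_0^LF)$.

Thus, while $\alpha>\eta$, it loses at least $\int_0^LF$ in every full period and gains at most $\eta$ in a fraction of a period. Since $\alpha(t_\eta)$ is bounded by Remark 1, we obtain $\alpha\le2\eta$ for all large $t$. The same argument applies to $-\alpha$, and $\beta(t,x)=\alpha(t,-x)$. ∎

## 5. Finite-time stability

### 5.1 Definitions and assumptions

We adapt the convergence requirement of [1, Def. 1] to the largest class of initial states allowed by Remark 1.

**Definition 1.** A solution *stops* if there is $T<\infty$ such that $v(t)=0$ for all $t\ge T$. System (1) is *output finite-time stable* (OFTS) if every solution with Lipschitz initial state stops. □

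Let $\gamma(x)=\chi_v(x,0)$ and $\mathcal L=\Box+\gamma\partial_t+Q$. The Laplace invariants of $\mathcal L$ are the functions $k_\pm$ in
$$\mathcal L=(D_\mp+\tfrac\gamma2)(D_\pm+\tfrac\gamma2)+k_\pm,\qquad k_\pm=Q-\tfrac14\gamma^2\pm\tfrac12\gamma' .$$
Their nonlinear counterparts are
$$\kappa_\pm(x,v)=Qv-\tfrac14\chi\chi_v\pm\tfrac12\chi_x=k_\pm(x)v+o(v),$$
where the remainder is uniform in $x$ as $v\to0$.

**Assumption 2.** For one fixed choice of sign, $v\,\kappa_\pm(x,v)\ge0$ for all $x\in[0,L]$ and all $v$ in some neighborhood of $0$. □

Assumption 2 implies that the corresponding invariant is nonnegative. It holds whenever one invariant is positive on $[0,L]$. If $\chi=\gamma(x)v$, it says exactly that one invariant is nonnegative on $[0,L]$.

### 5.2 Conditions for output finite-time stability

The next two theorems are proved in Sections 5.3 and 5.4.

**Theorem 1.** *Under Assumptions 1 and 2, system (1) is OFTS.*

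**Theorem 2.** *Suppose that Assumption 1 holds and that $k_+$ and $k_-$ are both negative at some point of $[0,L]$. Then some solution with regular initial state never stops. If $Q,F,f$ are $C^\infty$, this initial state can be chosen $C^\infty$.*

Together they give our main result.

**Theorem 3.** *Suppose that Assumption 1 holds, with $\chi(x,v)=\gamma(x)v$ and $\gamma$ monotone. Then system (1) is OFTS if and only if*
$$Q-\tfrac14\gamma^2+\tfrac12|\gamma'|\ge0\quad\text{on }[0,L]. \tag{3}$$

**Proof.** The left side of (3) is $\max(k_+,k_-)$. Since $\gamma$ is monotone, this maximum equals the same invariant at every point. If (3) holds, Theorem 1 applies. Otherwise, Theorem 2 applies. ∎

**Remark 2.** The invariants have a mechanical meaning. A thin left-moving pulse displaces the string by $\mu(x)>0$, where $2\mu'=\gamma\mu$. This changes the elastic force by $\mu''-Q\mu=-k_-\mu$. If $k_-<0$, the string behind the pulse is brought closer to slipping again in the same direction, so the pulse can trigger a successor. The invariant $k_+$ plays the same role for right-moving pulses. No overdamped mode is needed: Theorem 2 also applies when $\gamma=0$, in which case the linear part has purely imaginary spectrum. □

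### 5.3 Proof of Theorem 1

We assume $f=0$ as before. After replacing $x$ by $L-x$ if necessary, Assumption 2 holds for $\kappa_-$, so $k_-\ge0$. Fix a solution with Lipschitz initial state. We show in turn that its reaction at $x=0$ freezes, that it becomes regular, that its acceleration becomes small, and that it stops.

Let $\phi''=Q\phi$, with $\phi(0)=1$ and $\phi'(0)=1+\gamma(0)/2$. The function $r=\phi'/\phi$ satisfies
$$(r-\gamma/2)'=k_--(r+\gamma/2)(r-\gamma/2).$$
Hence $r>\gamma/2\ge0$ and $\phi\ge1$ on $[0,L]$. Define
$$a=\phi u_x-\phi'u+\phi v,\qquad b=\phi u_x-\phi'u-\phi v,\qquad G=\phi F\ge\underline F.$$
Then $\sigma\in\mathrm{Sign}(a-b)$, the traces of $a$ and $b$ agree at both ends, and
$$D_-a=-G\sigma-A,\qquad D_+b=G\sigma-B, \tag{4}$$
where $A=2\phi'v+\phi\chi$ and $B=2\phi'v-\phi\chi$. Note that $B=(2\phi'-\gamma\phi)v+O(v^2)$, with a positive leading coefficient. By Proposition 1, we may shift the time origin so that, for all $t\ge0$ and some $R$,
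$$|a|,|b|\le R,\qquad vA\ge0,\quad vB\ge0,\quad |B|\le G,\qquad |A|+|B|\le C|a-b|. \tag{5}$$

**Lemma 1.** *The trace $b_0(t)=b(t,0)$ is constant for $t\ge T_1:=8R/\underline F$.*

**Proof.** By (4) and (5), $|D_+b|\le G$. With $d(x)=\int_0^xG$, this gives
$$|b(t,x)-b_0(t-x)|\le d(x)\qquad(t\ge x). \tag{6}$$
Let $c\in[-R,R]$ be a median of $b_0$ on $[0,T_1]$. The set $E=\{\tau\in[0,T_1]:b_0(\tau)\le c\}$ then has measure at least $T_1/2$. Define
$$\Gamma(\tau)=R-\tfrac12\underline F\,|E\cap(-\infty,\tau]|,\qquad \Xi(t,x)=\max\{c+d(x),\,\Gamma(t-x)\}.$$
We claim that $a,b\le\Xi$. This holds at $t=0$. By (4),
$$S:=D_-(a-\Xi)^++D_+(b-\Xi)^+=1_{a>\Xi}(-G\sigma-A-D_-\Xi)+1_{b>\Xi}(G\sigma-B-D_+\Xi).$$

Suppose first that $\Gamma(t-x)>c+d(x)$ and $t-x\in E$. Then $b<\Xi$ by (6), and $D_-\Xi=-\underline F$. If $a>\Xi$, then $v>0$ and $S=-G-A+\underline F\le0$. Otherwise $S=0$.

At almost every other point, $D_\pm\Xi=\pm\xi$ with $\xi\in\{0,G\}$. There are three cases in which $S$ can be nonzero.

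- If only $a$ exceeds $\Xi$, then $v>0$ and $S=-G-A+\xi\le0$.
- If only $b$ exceeds $\Xi$, then $v<0$ and $S=-G-B-\xi\le0$.
- If both exceed $\Xi$, then $S=-A-B\le C[(a-\Xi)^++(b-\Xi)^+]$.

Integrate in $x$. The boundary terms cancel because $a=b$ at both ends. Grönwall's inequality for $\int_0^L[(a-\Xi)^++(b-\Xi)^+]\,dx$ proves the claim.

For $t\ge T_1$ we have $\Gamma(t)\le-R\le c$, and hence $b_0(t)\le c$. Since $c$ is a median, the same argument applies to $(-a,-b)$ and gives $b_0(t)\ge c$. ∎

**Lemma 2.** *The state is regular for $t\ge T_1+2L$.*

**Proof.** Use the coordinates $\xi=t+x$ and $\zeta=t-x$. By (4), there is $C_1$ such that $|a_\zeta|,|b_\xi|\le C_1$.

For almost every pair $T_1\le\zeta<\zeta+h$ with $h<L$, consider
$$\Delta(\xi)=b(\xi,\zeta+h)-b(\xi,\zeta),\qquad \zeta+h\le\xi\le\zeta+2L.$$
Lemma 1 gives $|\Delta(\zeta+h)|\le C_1h$. The values of $a$ at the two points differ by at most $C_1h$. Therefore, when $\Delta>C_1h$, the value of $a-b$ is strictly smaller at $(\xi,\zeta+h)$ than at $(\xi,\zeta)$. In that case $\sigma(\xi,\zeta+h)\le\sigma(\xi,\zeta)$.

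The function $G$ is Lipschitz in $x$, and $B$ is Lipschitz in $(x,a,b)$ on bounded sets. So (4) gives $\Delta'\le C(h+\Delta)$ whenever $\Delta>C_1h$. The same holds for $-\Delta$, and Grönwall's inequality yields $|\Delta|\le Ch$.

Thus $b$ is Lipschitz on $\{t-x\ge T_1\}$. In particular, $a(\cdot,L)=b(\cdot,L)$ is Lipschitz for $t\ge T_1+L$. Repeating the argument along the left-moving characteristics issued from $x=L$ shows that $a$ is Lipschitz for $t\ge T_1+2L$. Then $u_x$ and $v$ are Lipschitz, and $v$ vanishes at both ends. ∎

To treat regular states, we approximate (1) by taking
$$\sigma=\tanh(v/\varepsilon),\qquad \nu:=\frac{d\sigma}{dv}=\frac{1-\sigma^2}{\varepsilon}.$$
For a solution of the approximate equation with regular initial state, set
$$p=D_+v,\qquad m=D_-v,\qquad M=m+\tfrac12\chi,\qquad K(t)=\max(\|p(t)\|_\infty,\|m(t)\|_\infty).$$
The number $K(0)$ is bounded independently of $\varepsilon$. Differentiating the equation in time gives
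$$D_-p=D_+m=-\tfrac12(F\nu+\chi_v)(p+m)-Qv, \tag{7}$$
$$D_+M=-\tfrac12F\nu\,(p+m)-\tfrac12\chi_vM-\kappa_-(x,v). \tag{8}$$
By Remark 1, $K$ is locally bounded.

Fix the constants
$$\lambda=16\overline F/\underline F,\qquad c_1=\frac{\underline Fe^{-\lambda}}{2\lambda},\qquad \delta=\tfrac14c_1e^{-\lambda}.$$
Choose $\eta>0$ so that, for $|v|\le\eta$, we have $v\kappa_-\ge0$, and $|\chi|$, $2L|Qv|$ and $2L|\kappa_\pm|$ are all at most $\delta$.

**Lemma 3.** *There is $\varepsilon_0>0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and the approximate solution satisfies $|v|\le\eta$ for $t\in[t_0,t_0+2L]$, then $K\le K(t_0)+\delta$ on this interval, and*
$$K(t_0+2L)\le\max(K(t_0),\underline F/4)-\delta .$$

**Proof.** Let $\vartheta=(F\nu+\chi_v)/2\ge0$ and $\bar\vartheta=\sup\vartheta$. By (7),
$$|D_+m+\bar\vartheta m|=|(\bar\vartheta-\vartheta)m-\vartheta p-Qv|\le\bar\vartheta K+|Qv|,$$
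and likewise for $p$. Integration along characteristics and Grönwall's inequality give $K(t)\le K(t_0)+\int_{t_0}^t\|Qv\|_\infty$. This proves the first claim.

Set $\bar K=\max(K(t_0),\underline F/4)+\delta$. Unfold the system, and along a right-moving characteristic consider
$$\Lambda=M+\theta,\qquad \theta=c_1e^{\lambda\sigma}\in[4\delta,\ \underline F/(2\lambda)].$$
Since $v$ and $\chi$ vanish on $x\in L\mathbb Z$, the function $\Lambda$ is absolutely continuous across these points. We have $D_+\theta=\lambda\theta\nu p$, so (8) gives
$$D_+\Lambda\le\nu\left[-\tfrac12F(p+m)+\lambda\theta p\right]-\tfrac12\chi_vM+\frac{\delta}{2L}.$$
Where $\Lambda>\bar K$, we have $M>0$ and $\bar K-m\le2\theta$. The bracket is nonincreasing in $p$, and $p\ge-\bar K$. Since $\lambda\bar K\ge4\overline F$, the bracket is at most
$$\tfrac12F(\bar K-m)-\lambda\theta\bar K\le\theta(\overline F-\lambda\bar K)\le-\tfrac34\lambda\bar K\theta .$$
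Consequently,
$$D_+\Lambda\le-\tfrac34\lambda\bar K\theta\nu+\frac{\delta}{2L}\qquad\text{where }\Lambda>\bar K. \tag{9}$$

During $[t_0,t_0+2L]$, the characteristic makes a full passage between two consecutive points of $L\mathbb Z$. At both points $\sigma=0$ and $\Lambda\le\bar K+c_1$. We claim that $\int\lambda\bar K\theta\nu\,dt\ge1.9\,c_1$ over this passage.

- If $|\sigma|$ reaches $1/2$, the integral is at least the total variation of $\theta$, which is at least $2c_1(1-e^{-\lambda/2})$.
- Otherwise $\nu\ge3/(4\varepsilon)$ throughout, and the claim holds once $\varepsilon_0$ is small enough.

Since $\frac34\cdot1.9\,c_1-\delta>c_1$, inequality (9) forces $\Lambda\le\bar K$ at some time during the passage. From then until $t_0+2L$, (9) gives $\Lambda\le\bar K+\delta$. At the final time, therefore,
$$m=\Lambda-\theta-\tfrac12\chi\le\bar K+\delta-4\delta+\tfrac12\delta\le\bar K-2\delta .$$
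This proof did not use the sign of $\kappa_-$. The substitutions $v\to-v$ and $x\to-x$ therefore give the same bound for $-m$ and $\pm p$. ∎

**Proof of Theorem 1.** By Proposition 1 and Lemma 2, we may shift time so that the initial state is regular and $|v|\le\eta/2$ for all $t\ge0$. Let $v^\varepsilon$ be the velocity of the approximate solution with the same initial state.

For all $y,z\in\mathbb R$ and $s\in\mathrm{Sign}(z)$,
$$(\tanh(y/\varepsilon)-s)(y-z)\ge y\tanh(y/\varepsilon)-|y|\ge-\varepsilon .$$
The energy identity for the difference thus gives $\|v^\varepsilon(t)-v(t)\|_2^2\le C\varepsilon t$. The energy identity for (7) bounds $v^\varepsilon(t)$ in $H_0^1$, uniformly in $t$ and $\varepsilon$. Hence $v^\varepsilon\to v$ uniformly on bounded time intervals.

Iterating Lemma 3, we find a time $T_2$, independent of $\varepsilon$, such that for all small $\varepsilon$,
$$|m|,\ |M|\le\underline F/2\quad\text{and}\quad|v^\varepsilon|\le\eta\qquad\text{for }t\in[T_2,T_2+4L].$$
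For the approximate solution on $0\le x\le L$, define $Y=M-\frac12F(1-\sigma)$. Since $D_+\sigma=\nu p$, the term containing $p$ in (8) cancels:
$$D_+Y=-\tfrac12F\nu m-\tfrac12F'(1-\sigma)-\tfrac12\chi_vM-\kappa_-(x,v^\varepsilon). \tag{10}$$
At $x=0$ we have $\sigma=0$, so $Y\le0$ there during this time interval.

Fix $\rho>0$ and consider a point where $Y>\rho$. Then $M>\rho$, and the bound $M\le\underline F/2$ forces $\sigma>0$. Thus $v^\varepsilon>0$, and the last two terms of (10) are nonpositive. There are two cases.

- If $\chi\le\rho$, then $m\ge\rho/2$. Since $\nu\ge(1-\sigma)/\varepsilon$, we get $D_+Y\le0$ for small $\varepsilon$.
- If $\chi>\rho$, then $v^\varepsilon\ge\rho/C$. So $\nu$ and $1-\sigma$ tend to zero uniformly as $\varepsilon\to0$, and $D_+Y\le o(1)$.

Integrating from $x=0$, we obtain $Y\le\rho+o(1)$ for $t\in[T_2+L,T_2+4L]$.

On compact subsets of the open set $\{v>0\}$, we have $\tanh(v^\varepsilon/\varepsilon)\to1$ uniformly. Letting $\varepsilon\to0$ and then $\rho\to0$ gives $D_-v\le0$ on this set, in distributions. The same argument for $-v$ gives $D_-v\ge0$ on $\{v<0\}$.

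Therefore, during $[T_2+L,T_2+4L]$, the continuous function $|v|$ is nonincreasing along left-moving characteristics. These characteristics enter at $x=L$, where $v=0$. Hence $v=0$ for $t\in[T_2+2L,T_2+4L]$. The state is then an equilibrium, and by uniqueness the solution has stopped. ∎

### 5.4 Proof of Theorem 2

We first build long-lived approximate motions inside an arbitrarily short interval. We then show that small motions can be confined, so that infinitely many of them can be placed side by side.

**Lemma 4.** *Let $J$ be an open interval with $\bar J\subset(0,L)$ and $k_\pm<0$ on $\bar J$. For arbitrarily large $T$, there exist a Lipschitz function $\bar w$ with $(\bar w,\bar w_t)\in C([0,T];\mathcal H)$, and bounded nonnegative functions $h(t,x)$ and $h_*(x)$, all vanishing for $x$ outside a compact subset of $J$, such that*
$$\bar w_t\ge0,\qquad h\,\bar w_t=0,\qquad\int_0^T\|\mathcal L\bar w+h_*-h\|_2\,dt\le1,\qquad\|\bar w_t(T)\|_2\ge3 .$$

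**Proof.** *Step 1: a pulse that is absorbed.* Let
$$V(s,r)=\left(1-|s+r|-\tfrac12(s-r)^+\right)^+,\qquad \Phi(s,r)=-\int_s^\infty V(s',r)\,ds'.$$
Then $-1\le\Phi\le0$, and $\Phi=0$ if $r\le-1$ or $s+r\ge1$. For $r\ge1/2$ we have $V=(1-|s+r|)^+$. In that region $\Phi$ depends only on $s+r$, and equals $-1$ when $s+r\le-1$.

The function $V$ is continuous and piecewise affine. An edge $s=\tau(r)$ contributes to $\Box V$ a line measure of density $(1-\tau'^2)[V_s]$, where $[V_s]$ is the jump of $V_s$. Only two edges are not characteristic:

- $s=-2-3r$ for $-1<r<-1/2$, with density $-4$;
- $s=(2-r)/3$ for $-1<r<1/2$, with density $4/3$.

Integrating in $s$ gives
$$\Box\Phi+\tfrac43\,1_{\{-1<r<1/2\}}\ge0,\quad\text{with equality where }V>0. \tag{11}$$
It also shows that $\Box\Phi$ is bounded, so $\Phi\in W^{2,\infty}(\mathbb R^2)$.

*Step 2: a zigzag of pulses.* Translate so that $J=(-3\ell,3\ell)$, and let $T=2N\ell$ with $N$ a positive integer. Define
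$$e_n=(-1)^n,\quad \tau_n(x)=T-2n\ell-e_nx,\quad d_n=(3-2^{-n})\ell,\quad \mu_n(x)=\exp\Big(\frac{e_n}2\int_0^x\gamma\Big).$$
Widths $0<\omega_n\le2^{-n-3}\ell$ will be chosen in Step 3. For $0\le n\le N$ and $x\in J$, set
$$P_n(t,x)=\mu_n(x)\Phi(s,r),\qquad r=\frac{e_nx+d_n}{\omega_n},\qquad s+r=\frac{t-\tau_n(x)}{\omega_n}.$$
This pulse follows the line $t=\tau_n(x)$ and is absorbed in the zone $Z_n=\{x:-1<r<1/2\}$. Larger indices correspond to earlier pulses. A direct computation gives
$$\mathcal LP_n=\mu_n\left[\omega_n^{-2}\Box\Phi+\gamma\omega_n^{-1}(\Phi_s-\Phi_r)+k^{(n)}\Phi\right], \tag{12}$$
where $k^{(n)}=k_-$ for even $n$ and $k^{(n)}=k_+$ for odd $n$. The middle term vanishes outside $Z_n$, and the last term is nonnegative.

With $C_0=\sup\gamma\cdot\sup|\Phi_s-\Phi_r|$, define
$$w_n(t,x)=P_n\big(\max(t,\tau_{n+1}(x)),x\big),\qquad h_n=\mu_n\big(\tfrac43\omega_n^{-2}+C_0\omega_n^{-1}\big)1_{Z_n},\qquad H_n=\mathcal Lw_n+h_n .$$
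Thus pulse $n$ is frozen until pulse $n+1$ passes. The line $t=\tau_{n+1}(x)$ is characteristic, so freezing creates no singular part in $\mathcal Lw_n$. Since $x\mapsto P_n(\tau_{n+1}(x),x)$ is in $W^{2,\infty}$, the function $H_n$ is bounded.

We have $\tau_{n+1}-\tau_n=2(e_nx-\ell)$. Hence $w_n=P_n$ where $e_nx\le\ell-\omega_n/2$, and $w_n=0$ where $e_nx\ge\ell+\omega_n/2$. It follows that $w_n$ is supported in $|x|\le d_n+\omega_n<3\ell$. On this set, the variable $r$ of every pulse $j>n$ exceeds $1/2$.

Let
$$S_n=\{\partial_tw_n>0\},\qquad B_n=\{|e_nx-\ell|<\omega_n/2,\ t<\tau_{n+1}(x)\}.$$
The following properties hold, with constants $C,c_0>0$ independent of the widths.

- **(a)** $H_n\ge0$ outside $B_n$.
- **(b)** $0\le H_n\le C(1+\omega_n^{-1}1_{Z_n})$ on $S_n$.
- **(c)** $H_{n+1}\ge c_0$ on $B_n\setminus S_{n+1}$, for $n<N$.
- **(d)** $H_j=0$ on $S_n\setminus S_j$, for $j>n$.

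Properties (a) and (b) follow from (11) and (12).

For (c), note that $w_{n+1}=P_{n+1}$ on $B_n$. A point of $B_n\setminus S_{n+1}$ has $t\le\tau_{n+1}-\omega_{n+1}$. There the profile $\Phi$ of pulse $n+1$ equals $-1$, so $H_{n+1}=\mu_{n+1}|k^{(n+1)}|$.

For (d), points of $S_n$ satisfy $t>\tau_{n+1}$ and $t>\tau_n-\omega_n$, while $\tau_{i+2}=\tau_i-4\ell$ for all $i$. So $t\ge\tau_j+\omega_j$ when $j\ge n+2$. The same inequality holds for $j=n+1$ outside $S_{n+1}$. In both cases $w_j$ and $h_j$ vanish there.

*Step 3: amplitudes and widths.* Set
$$\bar w=\sum_{n=0}^NA_nw_n,\qquad h_*=\sum_{n=0}^NA_nh_n,\qquad H=\sum_{n=0}^NA_nH_n,\qquad S=\bigcup_{n=0}^NS_n,\qquad h=H\,1_{S^c}.$$
We choose the parameters in the order $A_0=1,\omega_0,A_1,\omega_1,\dots$, always with $c_0A_{n+1}\ge A_n\sup|H_n|$.

The set $B_N$ lies in $\{t<0\}$. So, at a point outside $S$ with $t\ge0$, properties (a) and (c) show that each negative term $A_nH_n$ is compensated by $A_{n+1}H_{n+1}$. Hence $h\ge0$. By construction, $\bar w_t\ge0$ and $h\bar w_t=0$.

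The residual $\mathcal L\bar w+h_*-h$ equals $H1_S$. On $S_n\setminus\bigcup_{j>n}S_j$, properties (b) and (d) give
$$|H|\le C_n(1+\omega_n^{-1}1_{Z_n}),$$
where $C_n$ depends only on parameters chosen before $\omega_n$. The time slices of $S_n$ have length at most $2\omega_n$. The set $S_n$ lasts at most $7\ell$, and its part over $Z_n$ lasts at most $4\omega_n$. Its contribution to $\int_0^T\|H1_S\|_2\,dt$ is therefore at most $CC_n\omega_n^{1/2}$. We choose $\omega_n$ to make this at most $2^{-n-1}$.

Finally, $\|\bar w_t(T)\|_2\ge\|\partial_tw_0(T)\|_2\ge\omega_0^{-1/2}/C$. This is at least $3$ when $\omega_0$ is small. ∎

**Lemma 5.** *Let $I=[y_-,y_+]\subset(0,L)$ satisfy $\|Q\|_\infty|I|^2\le1/2$, and let $J$ be an open interval with $\bar J\subset(y_-,y_+)$. Let $\varrho$ be continuous, with $0\le\varrho\le\underline F/2$ and $\varrho>0$ on $I\setminus\bar J$. Let $\psi_0,\psi_1,\tilde h\in C_c^\infty(J)$, with $\tilde h\ge0$. Denote by $w$ the solution of (1) on $I$, with Dirichlet conditions, load $g=F-\varrho-\epsilon\tilde h$ and initial state $\epsilon(\psi_0,\psi_1)$. For all small $\epsilon>0$, the function $w$ vanishes in fixed neighborhoods of $y_\pm$ for all $t\ge0$.*

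**Proof.** For small $\epsilon$ we have $0\le g\le F$, and $w(t)$ is bounded in $H^2$ uniformly in $t$ and $\epsilon$. Choose $\sup J<y_0<y_1<y_+$, and let $\varrho_0=\min_{[y_0,y_+]}\varrho>0$. For $y\in[y_0,y_1]$, define
$$D(y)=\int_0^\infty\!\!\int_y^{y_+}|w_t|\,dx\,dt,\qquad e(y)=\sup_t|w_x(t,y)|.$$
The energy identity on $I$ gives $D(y_0)\le C\epsilon^2$.

The initial state vanishes on $(y,y_+)$. The energy identity on this interval and Poincaré's inequality give, for all $t$,
$$\tfrac14\|w_x(t)\|^2_{L^2(y,y_+)}+\varrho_0\int_0^t\!\!\int_y^{y_+}|w_t|\le e(y)\,|D'(y)| .$$
Interpolation with the $H^2$ bound gives $e(y)^2\le C\sup_t\|w_x(t)\|_{L^2(y,y_+)}$. Hence $e^3\le C|D'|$ and $D\le C|D'|^{4/3}$.

So $(D^{1/4})'\le-1/C$ wherever $D>0$, with $C$ independent of $\epsilon$. For small $\epsilon$ this forces $D(y_1)=0$, and then $w=0$ on $(y_1,y_+)$. The other end is treated in the same way. ∎

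**Proof of Theorem 2.** Choose an open interval on which $k_\pm<0$. Inside it, choose disjoint closed intervals $I_j$, $j\ge1$, with $\|Q\|_\infty|I_j|^2\le1/2$, that accumulate only at one point, lying in none of them. Choose open intervals $J_j$ with $\bar J_j$ in the interior of $I_j$. Let $\varrho$ be smooth, with $0\le\varrho\le\underline F/2$, and with zero set $\overline{\bigcup_jJ_j}$.

Fix $j$, and apply Lemma 4 on $J_j$ with a time $T^{(j)}\ge j$. Choose $\psi_0,\psi_1,\tilde h_j\in C_c^\infty(J_j)$, with $\tilde h_j\ge0$, such that
$$\|(\psi_0,\psi_1)-(\bar w,\bar w_t)(0)\|_{\mathcal H}+T^{(j)}\|\tilde h_j-h_*\|_2\le\tfrac12 .$$
Let $w^{(j)}$ be the corresponding solution in Lemma 5, with a small parameter $\epsilon_j$.

For small $\epsilon_j$, the function $\bar\sigma=1-(\varrho+\epsilon_jh)/F$ takes values in $[0,1]$, and it equals $1$ where $\bar w_t>0$. Hence $\bar\sigma\in\mathrm{Sign}(\bar w_t)$. With this selection, $\epsilon_j\bar w$ satisfies the equation of $w^{(j)}$ up to the error
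$$\epsilon_j(\mathcal L\bar w+\tilde h_j-h)+\chi(x,\epsilon_j\bar w_t)-\gamma\epsilon_j\bar w_t .$$
The last two terms together are uniformly $O(\epsilon_j^2)$. By (2), for small $\epsilon_j$,
$$\|w^{(j)}_t(T^{(j)})\|_2\ge\epsilon_j\left(3-1-\tfrac12-\tfrac12\right)>0. \tag{13}$$
We also take $\epsilon_j$ small enough that Lemma 5 applies, and that the $C^j$ norms of $\epsilon_j\psi_0$, $\epsilon_j\psi_1$ and $\epsilon_j\tilde h_j$ are at most $2^{-j}$.

Let $g=F-\varrho-\sum_j\epsilon_j\tilde h_j$, so that $0\le g\le F$. Let $U$ be the Dirichlet solution of $U''-QU+f=g$. Extend each $w^{(j)}$ by zero, which creates no singular term by Lemma 5, and set
$$u=U+\sum_{j\ge1}w^{(j)} .$$
By (2), the series of states converges in $\mathcal H$, uniformly in time. Its terms have disjoint supports. So $u$ solves (1), with the selection of $w^{(j)}$ on $I_j$ and with $\sigma=g/F$ elsewhere.

The initial state of $u$ is $(U,0)$ plus a smooth, compactly supported pair. It is therefore regular, and it is smooth if $Q,F,f$ are. By (13), $u_t(T^{(j)})\ne0$ for every $j$, so this solution never stops. ∎

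## 6. Applications

### 6.1 Heterogeneous strings and shafts

On a bounded interval with fixed ends, consider
$$\rho(z)W_{tt}-(E(z)W_z)_z+q(z)W+c(z)W_t+F_0(z)\,\mathrm{Sign}(W_t)\ni f_0(z). \tag{14}$$
Here $\rho,E$ are positive and $C^2$, $q\ge0$ is continuous, $c\ge0$ is $C^1$, $F_0$ is positive and Lipschitz, and $f_0$ is bounded.

Introduce the travel time $x=\int\sqrt{\rho/E}\,dz$, the impedance $Z=\sqrt{\rho E}$, and $u=\sqrt Z\,W$. Then (14) becomes (1), Assumption 1 holds, and
$$Q=\frac q\rho+\frac{(\sqrt Z)_{xx}}{\sqrt Z},\qquad\gamma=\frac c\rho,\qquad F=\frac{\sqrt Z\,F_0}{\rho}.$$
Theorem 3 gives the following.

**Corollary 1.** *Under the above hypotheses:*

1. *If $q=c=0$, system (14) is OFTS if and only if $\sqrt Z$ is a convex function of $x$.*
2. *If $\rho,E,q,c$ are constant, system (14) is OFTS if and only if $c^2\le4\rho q$.*

A circular shaft of homogeneous material in torsion is the distributed counterpart of the rotor in [1, 2]. Both $\rho$ and $E$ are then proportional to the fourth power of the radius. So $\sqrt Z$ is proportional to the cross-sectional area, and $x$ is an affine function of $z$. With clamped ends and dry friction alone, cylinders and truncated cones are OFTS. A barrel-shaped shaft is not, however slight its bulge and however strong the friction.

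### 6.2 Radial waves

Consider $W_{tt}-\Delta W+\mathrm{Sign}(W_t)\ni0$ on $\{r_1<|z|<r_2\}\subset\mathbb R^n$, with $r_1>0$, $n\ge2$ and Dirichlet conditions. Radial solutions satisfy (14) with $\rho=E=F_0=r^{n-1}$, so that $\sqrt Z=r^{(n-1)/2}$.

By Corollary 1, all radial solutions with Lipschitz initial state stop when $n\ge3$. When $n=2$, Theorem 2 provides smooth radial initial data for which the membrane never stops.

## 7. Conclusion

For strings with fixed ends that satisfy Assumption 1 and have a monotone linear viscous coefficient, output finite-time stability is equivalent to the pointwise inequality (3). For the other systems covered by Assumption 1, Theorems 1 and 2 provide a sufficient condition and a necessary condition.

These two conditions leave a gap, for instance when $\gamma$ is not monotone and each invariant is negative somewhere, but never at the same point. Bounds on the stopping time and velocity-weakening friction laws are also not addressed here.
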